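# A Sharp Threshold on the Number of Periods for Learning Large Gaussian Matrix Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix autoregressions are designed for panels that are wide and short. We ask how short such a panel can be. We study the sparsity-induced global matrix autoregressive (SIGMAR) model with i.i.d. Gaussian shocks, when the numbers $n$ of countries and $k$ of variables grow proportionally and the number $T$ of observed transitions stays fixed. The model is assumed contractive, with network and idiosyncratic coefficients of squared Frobenius norm $o(nk)$. Let $\rho^2$ be the mean squared singular value of the Kronecker coefficient. When its two factors are random orthogonal matrices, there is a sharp threshold at $T\rho^2=1$. Above it, for every $T\ge2$, a polynomial-time estimator is correlated with both factors, and we compute the correlations. Below it, for every $T$ exceeding a constant that depends only on the limit of $n/k$, no estimator is correlated with either factor, even if the network and idiosyncratic terms are known. For arbitrary factors with bounded normalized spectral norms, the minimax number of transitions is $(1+o(1))\rho^{-2}$ as $\rho\to0$.

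## 1 Introduction

A panel of $k$ economic variables in $n$ countries contains $nk$ series, usually recorded over a modest number of periods. The matrix autoregression (MAR) of Chen, Xiao and Yang (2021) replaces the $n^2k^2$ coefficients of a vector autoregression by one Kronecker product. The SIGMAR model of Wu, Yang, Xu and Feng (2025) adds a contemporaneous trade network effect and a sparse residual. Those authors call the Kronecker product *systematic predictability* and the residual *idiosyncratic predictability*.

Short samples motivate these models, but their theory concerns long samples. Wu et al. (2025) fix $n$ and $k$, and the first step of their likelihood estimator requires $T>nk$. High-dimensional analyses of related models, including Li and Xiao (2021), Wang, Zheng and Li (2024), Dou et al. (2025) and Xu et al. (2026), give convergence rates as $T$ grows. Exact sample sizes are known for the existence of the Kronecker covariance MLE (Drton, Kuriki and Hoff, 2021; Derksen and Makam, 2021), an algebraic question in which signal strength plays no role. To our knowledge, the number of periods at which systematic predictability first becomes learnable has not been determined.

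We determine it for i.i.d. Gaussian shocks, proportional dimensions, and network and idiosyncratic terms that are small in Frobenius norm. With random orthogonal factors, $\rho^2$ is the population $R^2$ of the systematic part, and the boundary is
$$T\rho^2=1 .$$
Recovery above the boundary holds for every $T\geq 2$. For example, three snapshots of an arbitrarily large economy suffice when $\rho^2>1/2$. Impossibility below the boundary is proved for all $T$ beyond a constant. In that range the threshold is exact, with no finite-$T$ correction, and it is attained in polynomial time. For general bounded factors, the same boundary is the minimax one as $\rho\to0$.

The location of the boundary can be guessed by pretending that the rearranged sample autocovariance is a rank-one matrix plus independent Gaussian noise (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). Thresholds in such spiked models are well studied (Banks et al., 2018; Yang, Sen and Lu, 2026). They do not apply at fixed $T$. The autocovariance has $n^2k^2$ entries built from only $(T+1)nk$ numbers, and each interior snapshot is both a response and a regressor.

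Our estimator multiplies snapshots together. From $T$ transitions with correlation $\rho$, centered products of length $m$ give $T^m$ dependent artificial transitions with correlation about $\rho^m$. This raises $T\rho^2$ to the power $m$.

Several ingredients come from other settings:

- The centering follows the Wick and Chebyshev polynomials of random matrix theory (Kusalik, Mingo and Speicher, 2007; Feldheim and Sodin, 2010).
- The separation of signal from noise is modeled on the non-backtracking analysis of Bordenave, Lelarge and Massoulié (2018).
- Our semidefinite program uses constraints from the noncommutative Grothendieck problem (Naor, Regev and Vidick, 2014), in the spirit of robust community detection (Ding et al., 2021).
- The lower bound combines noise conditioning (Perry, Wein and Bandeira, 2020) with loop equations on the orthogonal group (Collins, Guionnet and Maurel-Segala, 2009; Chatterjee, 2019).

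Section 2 describes the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. All proofs are in the appendix.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, and $\cos(M,M')=\langle M,M'\rangle/(\|M\|_F\|M'\|_F)$. We put $p=nk$. The constants $K,c>0$ may change from line to line but do not depend on $n$ or $k$. "With high probability" means with probability tending to one. "White noise" means data with i.i.d. $N(0,1)$ entries.

## 2 The SIGMAR model on a short panel

We observe $k\times n$ matrices $X_0,\dots,X_T$ from the stationary solution of
$$x_t=(W\otimes C)x_t+(\rho\,B\otimes A+S)x_{t-1}+e_t,\qquad x_t=\operatorname{vec}(X_t). \tag{1}$$
Here $W$ is the $n\times n$ trade network, $C$ is the $k\times k$ contemporaneous coefficient, and $S$ is the idiosyncratic coefficient. Setting $C=0$ and $S=0$ gives the MAR model.

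We separate the strength of the systematic part from its direction by normalizing
$$\|A\|_F^2=k,\qquad \|B\|_F^2=n,$$
and we write
$$U=B\otimes A,\qquad \theta=T\rho^2 .$$

With $T$ fixed and $n\asymp k$, the numbers of observations and parameters have the same order. The relevant goal is therefore *weak recovery*: an estimator $\widehat U$ such that $\cos(\widehat U,U)\ge c$ with high probability, for some $c>0$. After rescaling, such an estimator removes a fixed fraction of the squared error made by estimating the systematic part as zero.

## 3 Estimation via products of snapshots

### 3.1 Amplifying the autocovariance

Define
$$Y_t=p^{-1/4}\begin{pmatrix}0&X_t\\X_t^\top&0\end{pmatrix},\qquad D=\begin{pmatrix}\sqrt{n/k}\,I_k&0\\0&\sqrt{k/n}\,I_n\end{pmatrix}.$$
Under white noise, $\mathbb EY_t^2=D$. For a sequence of times, define centered products by $Z_\emptyset=I$, $Z_{(t)}=Y_t$ and
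$$Z_{(t_1,\dots,t_j)}=Z_{(t_1,\dots,t_{j-1})}Y_{t_j}-\mathbf 1\{t_{j-1}=t_j\}\,Z_{(t_1,\dots,t_{j-2})}D. \tag{2}$$

Let $\mathcal H=\mathbb R^{k\times k}\oplus\mathbb R^{n\times n}$ be the space of block-diagonal matrices. For $w=(t_1,\dots,t_m)$, write $w-1=(t_1-1,\dots,t_m-1)$. Define an operator on $\mathcal H$ by
$$\mathcal M_m(H)=\sum_{w\in\{1,\dots,T\}^m}Z_w\,H\,Z_{w-1}^\top . \tag{3}$$
For odd $m$ it maps $\mathbb R^{n\times n}$ to $\mathbb R^{k\times k}$. Let $M_m$ be the $k^2\times n^2$ matrix of this map. Up to scale, $M_1$ is the rearranged lag-one sample autocovariance.

### 3.2 Projection onto a Kronecker product

The network and idiosyncratic terms may be strong in a few directions. To limit their influence, let $\mathcal K_\beta$ be the set of matrices $\sum_i\operatorname{vec}(F_i)\operatorname{vec}(H_i)^\top$, with $F_i\in\mathbb R^{k\times k}$ and $H_i\in\mathbb R^{n\times n}$, such that
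$$\sum_i\|F_i\|_F^2\le1,\quad \sum_i\|H_i\|_F^2\le1,\quad \sum_iF_iF_i^\top\preceq\frac\beta kI,\quad \sum_iF_i^\top F_i\preceq\frac\beta kI .$$
These are the off-diagonal blocks of positive semidefinite matrices satisfying linear matrix inequalities. Each has nuclear norm at most one.

**Algorithm 1.** Given an odd integer $m$ and $\beta>0$:

1. Truncate the singular values of each $X_t$ at $2(\sqrt n+\sqrt k)$.
2. Form the matrix $M_m$ from the truncated data, and call it $\widetilde M_m$.
3. Solve the semidefinite program $\widehat\Xi\in\arg\max_{\Xi\in\mathcal K_\beta}\langle\Xi,\widetilde M_m\rangle$.
4. Return the leading left and right singular vectors of $\widehat\Xi$, reshaped as $\widehat A$ and $\widehat B$.

For fixed $T$ and $m$, the running time is polynomial in $n$ and $k$. An additive error $o(1)$ in step 3 is harmless. The algorithm uses no knowledge of $W$, $C$ or $S$.

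## 4 Theoretical analysis

**Assumption 1.** $T$ and $\rho\in(0,1)$ are fixed, and $n,k\to\infty$ with $n/k\to\gamma\in(0,\infty)$. The shocks are independent $N(0,(1-\rho^2)I_p)$ vectors.

The value $1-\rho^2$ fixes the unit of measurement. In the MAR model with orthogonal factors, it gives every series variance one.

**Assumption 2.** $W$, $C$ and $S$ are deterministic. For some fixed $c_0>0$,
$$\|W\otimes C\|+\rho\|U\|+\|S\|\le1-c_0,\qquad \|W\otimes C\|_F^2+\|S\|_F^2=o(p).$$

The first condition ensures stationarity. Given the first, the second holds if $S$ has $o(p)$ nonzero entries, $\|C\|$ is bounded, and $W$ is nonnegative and row-normalized with largest weight tending to zero. The last property is a form of the granularity condition used for global VARs (Pesaran, Schuermann and Weiner, 2004). Neither $\|C\|$ nor the nonzero entries of $S$ need to vanish.

**Assumption 3.** One of the following holds.

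- **(O)** $A$ and $B$ are orthogonal, and
$$\sum_{1\le j\le\log^2n}\Big(\frac{|\operatorname{tr}A^j|}{k}+\frac{|\operatorname{tr}B^j|}{n}\Big)\le\frac1{\log^2n}.$$
- **(G)** $A$ and $B$ are arbitrary, subject to $\|A\|\,\|B\|\le\kappa$ for a fixed $\kappa\ge1$.

Under (O) we set $\kappa=1$. Haar orthogonal matrices satisfy (O) with high probability, because $\mathbb E(\operatorname{tr}A^j)^2\le j+1$ for $j\le k/4$ (Diaconis and Evans, 2001).

For $\theta>1$, define
$$\alpha_A=\sqrt{\frac{\theta^2-1}{\theta(\theta+\gamma^{-1})}},\qquad \alpha_B=\sqrt{\frac{\theta^2-1}{\theta(\theta+\gamma)}} .$$

**Theorem 1 (recovery).** *Let Assumptions 1 and 2 hold, and let $\theta>1$ and $\epsilon>0$. Suppose that (O) holds, or that (G) holds and $T\ge T_1(\theta,\gamma,\kappa,\epsilon)$. There are $m$ and $\beta$, depending only on $(T,\rho,\gamma,\kappa,\epsilon)$, such that with high probability, up to a common sign of $\widehat A$ and $\widehat B$,*
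$$|\cos(\widehat A,A)-\alpha_A|\le\epsilon,\qquad|\cos(\widehat B,B)-\alpha_B|\le\epsilon .$$
*Comparing the optimal value in step 3 with $(T\rho)^m/2$ distinguishes the model from white noise, with both error probabilities tending to zero. The constant $T_1$ can be chosen uniformly for $\theta$ in compact subsets of $(1,\infty)$.*

In particular, $\rho\sqrt p\,\alpha_A\alpha_B\,\widehat B\otimes\widehat A$ estimates $\rho U$ with relative squared error $1-\alpha_A^2\alpha_B^2+O(\epsilon)$. The numbers $\alpha_A$ and $\alpha_B$ equal the singular vector overlaps in the spiked model with independent noise. Under (O), the algorithm attains them to any accuracy at every finite $T$.

The next result shows that no procedure has a lower threshold.

**Theorem 2 (impossibility).** *There is $T_0=T_0(\gamma)$ with the following property. Let Assumptions 1 and 2 hold, let $A$ and $B$ be independent Haar orthogonal matrices, and suppose that $T\ge T_0$ and $\theta<1$.*

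*(a) For any estimators, which may depend on $\rho,W,C,S$, the quantities $\cos(\widehat A,A)$, $\cos(\widehat B,B)$ and $\cos(\widehat U,U)$ tend to zero in probability.*

*(b) If $C=0$ and $S=0$, every estimator satisfies $\mathbb E\|\widehat U-U\|_F^2\ge p-K$. Moreover, the law of the data is contiguous to white noise, so no test between the two has both error probabilities tending to zero.*

The estimator $\widehat U=0$ has risk $p$. Thus in (b) the whole sample reduces the risk by at most a constant.

Let $T_{\rm Haar}(\rho)$ be the least $T$ that permits weak recovery for Haar factors. Let $T_\kappa(\rho)$ be the least $T$ that permits it uniformly over (G).

**Corollary 1.** *Let Assumptions 1 and 2 hold. If $\rho^{-2}>T_0(\gamma)$ is not an integer, then*
$$T_{\rm Haar}(\rho)=\lceil\rho^{-2}\rceil .$$
*For every fixed $\kappa\ge1$, $\rho^2T_\kappa(\rho)\to1$ as $\rho\to0$. Both statements remain true if only polynomial-time estimators are allowed.*

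**Remark 1.** The Frobenius condition on the network cannot be dropped from Theorem 2. Suppose that countries trade in isolated pairs, that $C=\phi I_k$ with known $0<\phi<1$, and that $S=0$. Then $X_t(I-\phi W)^\top$ is a MAR process with country factor $B(I-\phi W)^{-1}$. For orthogonal $B$, its squared signal strength is $\mu\rho^2$, where
$$\mu=\frac{1+\phi^2}{(1-\phi^2)^2}>1 .$$
After rescaling, Theorem 1 under (G) weakly recovers $A$ whenever $\mu\theta>1$ and $T$ is large. So a concentrated network can lower the threshold, whereas a granular one does not.

## 5 Conclusion

For Gaussian SIGMAR models with random orthogonal factors, a granular network and a small idiosyncratic part, systematic predictability becomes learnable exactly when $T\rho^2$ passes one, provided $T\ge T_0(\gamma)$. The same boundary governs the worst case over bounded factors when the signal is weak.

The impossibility result does not cover $T<T_0(\gamma)$ or $\theta=1$, and we have not optimized $T_0$. We do not claim that $\alpha_A$ and $\alpha_B$ are the best possible correlations. The constants in the running time are large near the threshold, and we report no numerical experiments. The exact threshold for concentrated networks with general $C$ remains open.

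# Appendix

## S1 Reduction to the MAR model

Let $x_t^\circ$ be the stationary solution of (1) with $C=0$, $S=0$ and the same shocks.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb E\|x_t-x_t^\circ\|^2=o(p)$. The Kullback–Leibler divergence between the laws of $(x_0,\dots,x_T)$ and $(x_0^\circ,\dots,x_T^\circ)$ is also $o(p)$. Both bounds are uniform in $A$ and $B$.*

*Proof.* Put $G=I-W\otimes C$ and $\Pi=G^{-1}(\rho U+S)$. Then $\|G^{-1}\|\le1/c_0$, both $\|\Pi\|$ and $\|\rho U\|$ are at most $1-c_0$, and
$$\|G^{-1}-I\|_F+\|\Pi-\rho U\|_F=o(\sqrt p).$$
Telescoping gives $\sum_{j\ge0}\|\Pi^jG^{-1}-(\rho U)^j\|_F=o(\sqrt p)$. These are the differences of the moving average coefficients. This proves the first claim. It also shows that the two joint covariance matrices differ by $o(\sqrt p)$ in Frobenius norm.

Both covariance matrices have bounded eigenvalues. Their eigenvalues are also bounded away from zero. Indeed, the map to $(x_0,x_1-\Pi x_0,\dots,x_T-\Pi x_{T-1})$ has norm at most $2$ and produces independent blocks with covariance at least $(1-\rho^2)I/4$. On such matrices, the Gaussian divergence is at most a constant times the squared Frobenius distance. ∎

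## S2 Proof of Theorem 1

Until the last step of Section S2.4, all quantities are built from the untruncated process $x_t^\circ$.

### S2.1 Centering and the expansion over pairings

View $\bar A=A/\sqrt k$ and $\bar B=B/\sqrt n$ as orthonormal elements of $\mathcal H$. Put $\lambda=T\rho$ and
$$\mathcal P(H)=\lambda\big(\langle\bar B,H\rangle\bar A+\langle\bar A,H\rangle\bar B\big).$$
With $\mathcal M_0$ the identity, define
$$\mathcal N_m=\sum_{a\ge0}(-1)^a\sum_{i_0+\dots+i_a=m-a}\mathcal M_{i_0}\mathcal P\mathcal M_{i_1}\cdots\mathcal P\mathcal M_{i_a}. \tag{S1}$$
For the formal generating series, this says $\mathcal N(z)^{-1}=\mathcal M(z)^{-1}+z\mathcal P$. Hence
$$\mathcal M_m=\sum_{a\ge0}\ \sum_{i_0+\dots+i_a=m-a}\mathcal N_{i_0}\mathcal P\mathcal N_{i_1}\cdots\mathcal P\mathcal N_{i_a}. \tag{S2}$$

Before any centering, an entry of $\mathcal N_m$ is a sum, over times and indices, of the product of the $2m$ factors
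$$u_a=Y_{t_a}(i_{a-1},i_a),\qquad v_a=Y_{t_a-1}(i'_{a-1},i'_a),\qquad 1\le a\le m .$$
Call $\{u_a,u_{a+1}\}$ and $\{v_a,v_{a+1}\}$ *neighbor pairs*, and call $\{u_a,v_a\}$ a *rung*. The *reference value* of a neighbor pair is its covariance under white noise. That of a rung is the corresponding entry of $p^{-1/2}\rho U$.

Unfolding (2) and (S1) gives the following description of $\mathcal N_m$. We sum over all families of disjoint neighbor pairs and rungs, and replace each selected pair by minus its reference value. This description is invariant under reversal, so $\mathcal N_m$ is self-adjoint.

By Wick's formula, the expectation of a product of entries of such operators is a sum over pairings $\pi$ of all the factors. Each pair contributes its covariance, less its reference value if it is a neighbor pair or a rung. Let $N$ be the number of pairs, and let $\nu(\pi)$ be the number of neighbor pairs in $\pi$.

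*Index sums.* Suppose each pair $e$ contributes an entry of $p^{-1/2}B_e\otimes A_e$. Then the index sum factors into traces along closed loops. There are $f_1$ loops of variable indices, carrying the $A_e$ or their transposes, and $f_2$ loops of country indices, carrying the $B_e$ or their transposes. Put
$$f=f_1+f_2,\qquad\omega_{k,n}(\pi)=k^{f_1}n^{f_2}(kn)^{-N/2}.$$
Each pair lies once on a loop of each kind. The *loop graph*, with loops as vertices and pairs as edges, is therefore bipartite. Each neighbor pair creates its own loop of length one.

*Time sums.* There are $N$ time variables, and each occurs in two factors. The pairs therefore join the time variables into disjoint cycles. A cycle of length one is exactly a rung. Once the time lag $h_e$ of every pair is fixed, each cycle admits at most $T$ assignments.

*Covariances under (O).* The lag-$h$ autocovariance is $\Gamma_h=\rho^{|h|}B^h\otimes A^h$. So rungs contribute zero, and neighbor pairs contribute only when $h_e\ne0$.

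*Covariances under (G).* Put $r=\rho\|U\|$, so that $\rho\le r\le\kappa\sqrt{\theta/T}$. Take $T$ large enough that $r\le1/2$ and $\sqrt T r^2\le1$. Let $\|\Gamma\|_\otimes$ be the infimum of $\sum_i\|B_i\|\|A_i\|$ over representations $\Gamma=\sum_iB_i\otimes A_i$. We have
$$\Gamma_h=(1-\rho^2)\sum_{j\geq0}(\rho U)^{h+j}(\rho U^\top)^j\qquad(h\ge0),$$
and therefore
$$\|\Gamma_0-I\|_\otimes\le3r^2,\qquad\|\Gamma_h\|_\otimes\le2r^{|h|},\qquad\|\Gamma_1-\rho U\|_\otimes\le3r^3 .$$
Put $\delta=10r$. Summed over lags, an ordinary pair has size at most $1+\delta$ in this norm, and a neighbor pair has size at most $\delta$. A rung, together with its time sum, has size at most $3Tr^3\le\delta\sqrt T$.

### S2.2 The centered operators are small

**Lemma 2.** *Fix $m\geq1$. Assume (O), with any $0\le\rho<1$, or assume (G) with $T$ sufficiently large in terms of $m,\theta,\gamma,\kappa$. With high probability,*
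$$\|\mathcal N_m\|\le K_\gamma(m+1)^2T^{m/2},$$
*where $K_\gamma$ depends only on $\gamma$.*

*Proof.* Let $q=\lceil\log n\rceil$ and expand $\mathbb E\operatorname{Tr}\mathcal N_m^{2q}$, treating the two blocks of $\mathcal H$ in turn. There are $N=2mq$ pairs. The factors form two closed walks, so the loop graph has at most two components.

*Step 1: a bound for each pairing.* Under (G), every time cycle other than a rung contains at least two pairs. The contribution of $\pi$ is therefore at most
$$T^{N/2}(1+\delta)^N\,\delta^{\nu(\pi)}\,\omega_{k,n}(\pi) \tag{S3}$$
in absolute value.

Under (O) there are no rungs, so each choice of lags admits at most $T^{N/2}$ time assignments. A loop carries $\operatorname{tr}A^d$ or $\operatorname{tr}B^d$, where the exponent $d$ is a signed sum of the lags on the loop. Note that $|d|\le TN\le\log^2n$ for large $n$.

Fix a spanning forest of the loop graph. It has at least $f-2$ edges. The loop exponents and the lags outside the forest determine the lags in the forest, as one sees by removing leaves one at a time. So each list of exponents arises from at most $J^{N-f+2}$ lists of lags, where $J=2T+1$.

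Put $\delta=2/\log^2n$ in this case. Summed over its exponent, the absolute normalized trace on a loop is at most $1+\delta$. On the short loop of a neighbor pair the exponent is nonzero, so the sum is at most $\delta$. The contribution of $\pi$ is thus at most
$$T^{N/2}(1+\delta)^{N+2}\,\delta^{\nu(\pi)}\,J^{N-f+2}\,\omega_{k,n}(\pi).$$
Now $J^{N-f}\omega_{k,n}=\omega_{k/J,n/J}$. Since $N=O(\log n)$, this is at most $2\omega_{k',n'}$ for large $n$, where $k'=\lceil k/J\rceil$ and $n'=\lceil n/J\rceil$.

Taking $(k',n')=(k,n)$ under (G), we obtain in both cases
$$\mathbb E\operatorname{Tr}\mathcal N_m^{2q}\le K\,T^{mq}(1+\delta)^{2mq}\sum_\pi\delta^{\nu(\pi)}\omega_{k',n'}(\pi). \tag{S4}$$

*Step 2: comparison with a single matrix.* Build $Y$ and $D$ as in Section 3.1 from one $k'\times n'$ white noise matrix. Define symmetric matrices by
$$Q_0=I,\qquad Q_1=Y,\qquad Q_{j+1}=Q_jY-(1-\delta)Q_{j-1}D .$$
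In the Wick expansion of $\mathbb E(\operatorname{tr}Q_m^{2q})^2$, all terms are nonnegative and each neighbor pair receives the factor $\delta$. This expansion contains every term of the sum in (S4). That sum is therefore at most
$$(k'+n')^2\,\mathbb E\|Q_m\|^{4q}.$$

*Step 3: the norm of $Q_m$.* First let $\delta=0$, and put $d=\sqrt{n'/k'}$. Consider a pair of singular vectors of the off-diagonal block of $Y$, with singular value $y$. The plane they span is invariant under $Y$ and $D$. On this plane, the entries of $Q_j$ are scalars satisfying $g_{j+1}=yg_j-d^{\pm1}g_{j-1}$, with alternating exponents. Consequently
$$g_{j+2}=(y^2-d-d^{-1})g_j-g_{j-2}.$$
If $|d^{1/2}-d^{-1/2}|\le y\le d^{1/2}+d^{-1/2}$, the coefficient lies in $[-2,2]$. This is the Chebyshev recursion, so $|g_j|\le K_\gamma(j+1)$. The remaining directions lie in the larger block, where $Y=0$ and $D\preceq I$, so there $\|Q_j\|\le1$.

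By continuity, $\|Q_m\|\le2K_\gamma(m+1)$ whenever $\delta$ and the distance of all singular values from this interval are below a constant depending on $m$ and $\gamma$.

The singular values of a standard Gaussian $k'\times n'$ matrix lie in $[|\sqrt{n'}-\sqrt{k'}|-z,\ \sqrt{n'}+\sqrt{k'}+z]$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001). So the exceptional event has probability at most $2e^{-cn}$. The same tail bound gives $\mathbb E\|Q_m\|^{8q}\le K^q$, and by Cauchy–Schwarz the exceptional event contributes $o(1)$.

We may also assume $(1+\delta)^m\le2$. Then (S4) gives
$$\mathbb E\operatorname{Tr}\mathcal N_m^{2q}\le Kn^2\big(K_\gamma(m+1)^2T^{m/2}\big)^{2q}.$$
Markov's inequality completes the proof, since $n^{1/q}\le e$. ∎

### S2.3 Inner products

Call a quantity *negligible* if it is $o_P(1)$ under (O), or $O(T^{-1/2})+o_P(1)$ under (G). The implied constant may depend on $m,\theta,\gamma,\kappa$.

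**Lemma 3.** *Let $O,O'\in\{\bar A,\bar B\}$ and $0\le i,j\le m$. Up to a negligible error, $T^{-(i+j)/2}\langle\mathcal N_iO,\mathcal N_jO'\rangle$ vanishes unless $i=j$ and $O=O'$. In that case it equals $1$ for even $i$. For odd $i$ it equals $\gamma$ if $O=\bar A$, and $\gamma^{-1}$ if $O=\bar B$.*

*Proof.* The case $i=j=0$ is immediate, as is the case where the two matrices lie in different blocks. Otherwise the factors form one closed walk with two matrices inserted:
$$u_1,\dots,u_i,\ [O],\ v_i,\dots,v_1,\ v_1',\dots,v_j',\ [O'^\top],\ u_j',\dots,u_1' .$$
There are $N=i+j$ pairs, and $\|O\|\|O'\|\le K/n$. A pairing therefore contributes $O(n^{f-N-1})$. The loop graph is connected, so only trees survive as $n\to\infty$. In the variance, only pairings that connect two copies of the walk remain, and the same count bounds them by $O(1/n)$.

Trees containing a neighbor pair or a rung are negligible after division by $T^{N/2}$. Under (O), they vanish or contain the normalized trace of a nonzero power of $A$ or $B$. Under (G), they carry a factor $\delta=O(T^{-1/2})$.

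A tree has at least two leaves, and a leaf arises from pairing two cyclically consecutive factors. Apart from neighbor pairs and rungs, the only such pairs are $\{u_1,u_1'\}$ and $\{v_1,v_1'\}$, and these exist only if $i,j\ge1$. The tree must therefore be a path with these two ends. This forces $i=j$, with $u_a$ paired to $u_a'$ and $v_a$ paired to $v_a'$ for every $a$.

For this pairing we may use white noise covariances. Under (O), the first nonzero lag produces a vanishing normalized trace. Under (G), the relative error is $O(\delta)$.

The time sum is then $T^i$, and the middle loop gives $\langle O,O'\rangle$. The other loops give $p^{-i}(d_0\cdots d_{i-1})^2$, where the $d_a$ alternate between $k$ and $n$, starting with the size of the block containing $\mathcal N_iO$. This equals $1$ for even $i$ and $d_0^2/p$ for odd $i$, as claimed. ∎

### S2.4 Completion of the proof

*The signal has rank one.* Let $m$ be odd, and define
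$$(\xi_i,\eta_i)=\begin{cases}\lambda^{-i}(\mathcal N_i\bar A,\ \mathcal N_i\bar B),&i\text{ even},\\ \lambda^{-i}(\mathcal N_i\bar B,\ \mathcal N_i\bar A),&i\text{ odd}.\end{cases}$$
Put $\xi=\sum_{i<m}\xi_i\in\mathbb R^{k\times k}$ and $\eta=\sum_{i<m}\eta_i\in\mathbb R^{n\times n}$. In outer products we identify matrices with their vectorizations.

Since $T/\lambda^2=1/\theta$, Lemma 3 gives, up to negligible errors,
$$\langle\xi,\bar A\rangle=1,\qquad\|\xi\|_F^2=\sum_{i<m,\ i\text{ even}}\theta^{-i}+\gamma^{-1}\sum_{i<m,\ i\text{ odd}}\theta^{-i}. \tag{S5}$$
The right side tends to $\alpha_A^{-2}$ as $m\to\infty$. The same holds for $\eta$, with $\bar B$, $\gamma$ and $\alpha_B$ in place of $\bar A$, $\gamma^{-1}$ and $\alpha_A$.

Lemma 3 with $j=0$ shows that $\lambda^{-i-2}\|\mathcal P\mathcal N_i\mathcal P\|$ is negligible for $i\ge1$. Together with Lemma 2, this removes from (S2) all terms with a nonzero interior index. Hence, up to a negligible error in spectral norm,
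$$\lambda^{-m}\mathcal M_m=\lambda^{-m}\mathcal N_m+\sum_{i+j<m}\lambda^{-i-j}\,\mathcal N_i(\mathcal P/\lambda)^{m-i-j}\mathcal N_j .$$
The operator $\mathcal P/\lambda$ swaps $\bar A$ and $\bar B$ and annihilates their orthogonal complement. The relevant block of the last sum is therefore $\sum_{i+j<m}\xi_i\eta_j^\top$. Each omitted term of $\xi\eta^\top$ has norm at most $K_\gamma\theta^{-m/2}$, up to a negligible error. We conclude that
$$\|\lambda^{-m}M_m-\xi\eta^\top\|\le K_\gamma m^2\theta^{-m/2}+\text{negligible}. \tag{S6}$$

Fix a small $\tau>0$. Choose $m$, and then under (G) choose $T_1$, so that with high probability:

- the left side of (S6) is at most $\tau$;
- $\cos(\xi,A)$ and $\cos(\eta,B)$ are within $\tau$ of $\alpha_A$ and $\alpha_B$;
- $\|\xi\|_F$ and $\|\eta\|_F$ are at least $1-\tau$.

These choices can be made uniformly for $\theta$ in a compact subset of $(1,\infty)$.

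*The signal is feasible.* Since $\Gamma_0\preceq2I$, Gaussian comparison and concentration give $\|X_t^\circ\|\le2(\sqrt n+\sqrt k)$ for all $t\le T$ with high probability. On this event all $\|Z_w\|$ are bounded. By (S1), $\xi$ is a combination, with bounded coefficients, of boundedly many matrices $Z_wOZ_{w-1}^\top$ with $O\in\{\bar A,\bar B\}$. Thus $\|\xi\|\le K/\sqrt k$. If $\bar\xi$ and $\bar\eta$ denote $\xi$ and $\eta$ scaled to unit Frobenius norm, then $\bar\xi\bar\eta^\top\in\mathcal K_\beta$ for a sufficiently large constant $\beta$.

*Return to the SIGMAR data.* Truncation is the Frobenius projection onto a spectral norm ball that contains $X_t^\circ$. By Lemma 1 and telescoping, the products $\widetilde Z_w$ formed by the algorithm have bounded spectral norm and satisfy $\|\widetilde Z_w-Z_w\|_F=o_P(\sqrt k)$.

For any $(F_i,H_i)$ as in the definition of $\mathcal K_\beta$, Cauchy–Schwarz gives
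$$\Big|\sum_i\langle F_i,\Delta H_iZ^\top\rangle\Big|+\Big|\sum_i\langle F_i,ZH_i\Delta^\top\rangle\Big|\le2\sqrt{\beta/k}\,\|\Delta\|_F\|Z\| .$$
Applying this to each term of (3) yields
$$\sup_{\Xi\in\mathcal K_\beta}|\langle\Xi,\widetilde M_m-M_m\rangle|=o_P(1).$$

Elements of $\mathcal K_\beta$ have nuclear norm at most one. So (S6) and optimality give
$$\langle\widehat\Xi,\xi\eta^\top\rangle\ge\|\xi\|_F\|\eta\|_F-3\tau$$
with high probability. As $\|\widehat\Xi\|_F\le1$, it follows that $\|\widehat\Xi-\bar\xi\bar\eta^\top\|_F=O(\sqrt\tau)$. The leading singular vectors of $\widehat\Xi$ are then within $O(\sqrt\tau)$ of $\pm(\bar\xi,\bar\eta)$. Taking $\tau$ small proves the first claim.

The optimal value exceeds $\lambda^m/2$ with high probability. For white noise, apply Lemma 2 under (O) with zero signal, taking cyclic permutation matrices for $A$ and $B$. Then $\mathcal N_m=\mathcal M_m$, so the optimal value is at most $K_\gamma(m+1)^2T^{m/2}$ with high probability. This is less than $\lambda^m/2$ for large $m$. ∎

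## S3 Proof of Theorem 2

### S3.1 Words in Haar orthogonal matrices

Let $A$ and $A'$ be independent Haar matrices in $O(k)$. Put $V=A^\top A'$ and $a=\operatorname{tr}V$. For a word $w$ in $A,A'$ and their inverses, let $a_w$ be its trace and $|w|$ its length.

**Lemma 4.** *There is an absolute constant $K_0$ with the following property. Let $0<s\le1$ and $0<\vartheta<1$. Let $c_w\ge0$ be weights on cyclically reduced words of length at least four, with $\sum_wc_wK_0^{|w|}\le s$. Then, for all $k\ge4$,*
$$\mathbb E\exp\Big(\frac\vartheta2a^2-\frac{s\,a^4}{k^2}+\frac12\sum_wc_wa_w^2\Big)\le K(\vartheta).$$

The condition on the weights does not involve $\vartheta$. This is what allows the proof to reach $\theta=1$ at a fixed $T$.

*Proof.* The moment $\mathbb Ea^{2j}$ is the dimension of the space of $O(k)$-invariant tensors in $(\mathbb R^k)^{\otimes2j}$. By the first fundamental theorem of invariant theory, this space is spanned by the $(2j-1)!!$ pairings. Odd moments vanish. Hence
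$$\mathbb Ee^{za}\le e^{z^2/2},\qquad\mathbb Ee^{\vartheta a^2/2}\le(1-\vartheta)^{-1/2}. \tag{S7}$$

*Step 1: concentration under a tilt.* Use the independent Haar matrices $(A,V)$ as letters. This at most doubles word lengths. None of the weighted words is conjugate to $1$ or to $V^{\pm1}$.

For $|z|\le k/16$, let $\mathbb E_z$ denote expectation under the density proportional to $e^{za}$ on any one connected component of $O(k)^2$. We use the Bakry–Émery criterion (Anderson, Guionnet and Zeitouni, 2010, Section 4.4). It states that if the Ricci curvature plus the Hessian of the potential is at least $\varkappa>0$, then $L$-Lipschitz functions are sub-Gaussian about their means with variance proxy $L^2/\varkappa$.

In the Frobenius metric, the Ricci curvature is $(k-2)/4$ and the Hessian of $a$ has norm at most one. So we may take $\varkappa=k/16$. The trace of a word of length $\ell$ is $\ell\sqrt k$-Lipschitz, and hence has variance proxy $16\ell^2$.

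*Step 2: the tilted means.* Let $w$ be a nontrivial cyclically reduced word in $(A,V)$. After rotating and possibly inverting it, assume that it begins with a letter $O\in\{A,V\}$.

Let $E$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$, where $e_i$ here denotes a coordinate vector. Differentiate $\operatorname{tr}(Ew)e^{za}$ along $O\mapsto e^{hE}O$. The Haar integral of this derivative is zero. Now sum over $E$, using
$$\sum_EEME=M^\top-(\operatorname{tr}M)I,\qquad\sum_E\operatorname{tr}(EM)\operatorname{tr}(EN)=\operatorname{tr}(M^\top N)-\operatorname{tr}(MN).$$
The result is
$$(k-1)\mathbb E_za_w=\sum_{w=w_1w_2}\pm\,\mathbb E_z\big[a_{w_1}a_{w_2}-a_{w_1^{-1}w_2}\big]+\mathbf 1\{O=V\}\,z\,\mathbb E_z\big[a_{w^{-1}V}-a_{wV}\big]. \tag{S8}$$
The cuts in the sum occur just before a later occurrence of $O$, or just after an occurrence of $O^{-1}$. Since $w$ is cyclically reduced, the cuts are distinct and both pieces are nontrivial.

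Let $m_\ell$ be the maximum of $(\mathbb E_za_w^2)^{1/2}$ over nontrivial words of length at most $\ell$. Every trace is bounded by $k$. So (S8) and Step 1 give
$$m_\ell\le2\sum_{j<\ell}m_j+6\ell+4|z|.$$
By induction, $m_\ell\le K^\ell(1+|z|)$ with $K$ absolute.

If $w\ne V^{\pm1}$, the words $w^{-1}V$ and $wV$ are also nontrivial. Substituting the bound on $m_\ell$ back into (S8) then gives
$$|\mathbb E_za_w|\le\frac{\ell m_\ell^2+\ell k+2|z|m_{\ell+1}}{k-1}\le K^\ell\Big(1+\frac{z^2}k\Big). \tag{S9}$$

Put $\Lambda=\frac12\sum_wc_wa_w^2$. Then
$$\Lambda\le\sum_wc_w(\mathbb E_za_w)^2+\sum_wc_w(a_w-\mathbb E_za_w)^2 .$$
Bound the first sum by (S9). Bound the exponential moment of the second by Step 1 and Jensen's inequality. For a sufficiently large absolute $K_0$, this yields
$$\mathbb E_ze^\Lambda\le K\exp(sz^4/k^2). \tag{S10}$$

*Step 3: summing over the overlap.* On $\{|a|>k/16\}$ we have $\Lambda\le k^2\sum_wc_w\le sa^4/k^2$, provided $K_0\ge16$. By (S7), this event contributes at most $(1-\vartheta)^{-1/2}$.

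Partition the complementary event according to the integer $z$ obtained by rounding $a$ toward zero. On each part, $|z|\le|a|\le|z|+1$ and $e^{za-z^2}\ge1$. By (S7) and (S10), the contribution of this part is at most
$$e^{\vartheta(|z|+1)^2/2-sz^4/k^2-z^2}\,\mathbb Ee^{za+\Lambda}\le K\,e^{\vartheta(|z|+1)^2/2-z^2/2}.$$
This is summable over $z$ because $\vartheta<1$. ∎

### S3.2 A conditional second moment

Until the last paragraph of Section S3.3, let $C=0$ and $S=0$. Take $T_0\ge9$, so that $\rho<1/3$. Let $\mathbb Q$ be the white noise law.

For $0\le r\le\rho$, let $L_{U,r}$ be the likelihood ratio, relative to $\mathbb Q$, of the MAR model with coefficient $rU$ and shock variance $1-r^2$. Then
$$\log L_{U,r}=-\frac{Tp}2\log(1-r^2)+\frac{r}{1-r^2}H_U-\frac{r^2}{2(1-r^2)}H_0,$$
where
$$H_U=\sum_{t=1}^T\langle x_t,Ux_{t-1}\rangle,\qquad H_0=\sum_{t=1}^T\big(\|x_t\|^2+\|x_{t-1}\|^2\big).$$

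*Conditioning.* Under the true model, the coordinates of $U^{-t}x_t$ are $p$ independent scalar AR(1) processes. For $0\le\zeta\le\sqrt p$, Bernstein's inequality therefore shows that the event
$$\Omega_U=\{|H_U-T\rho p|+|H_0-2Tp|\le\zeta\sqrt p\}$$
fails with probability at most $Ke^{-c\zeta^2}$.

At $H_U=T\rho p$ and $H_0=2Tp$, the derivative of $\log L_{U,r}$ in $r$ equals
$$Tp\,(\rho-r)\frac{1+r^2}{(1-r^2)^2}\le2Tp(\rho-r).$$
The coefficients of $H_U$ and $H_0$ have derivatives bounded by $2$. So on $\Omega_U$,
$$\log\frac{L_{U,\rho}}{L_{U,r}}\le Tp(\rho-r)^2+2\zeta\sqrt p\,(\rho-r)\le2Tp(\rho-r)^2+\zeta^2. \tag{S11}$$

*Expansion in words.* Let $U'=B'\otimes A'$ be an independent copy of $U$. Define $b$ and $b_w$ from $(B,B')$ as $a$ and $a_w$ were defined from $(A,A')$.

With coefficient $rU$, the sample has covariance $I+R_U$. The diagonal blocks of $R_U$ are zero, and its other blocks are $r^{|t-t'|}U^{t-t'}$. Since $\|R_U\|\le2r/(1-r)<1$, Gaussian integration gives
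$$\log\mathbb E_{\mathbb Q}[L_{U,r}L_{U',r}]=-\tfrac12\log\det(I-R_UR_{U'})=\sum_{j\ge1}\frac{\operatorname{tr}(R_UR_{U'})^j}{2j}.$$

Expanding the blocks produces terms $r^{|w|}a_wb_w$, where $w=A^{h_1}A'^{h_2}\cdots A'^{h_{2j}}$ and the exponents are nonzero with sum zero. These words are cyclically reduced and have even length. The terms of length two add up to $Tr^2ab$. There are at most $(T+1)3^\ell$ terms of length $\ell$. Therefore
$$\log\mathbb E_{\mathbb Q}[L_{U,r}L_{U',r}]\le Tr^2|ab|+\frac12\sum_{|w|\ge4}c_w(a_w^2+b_w^2), \tag{S12}$$
where the weights $c_w$ are evaluated at $r=\rho$. Because $\rho^2<1/T$, for large $T$ we have
$$\sum_wc_wK_0^{|w|}\le(T+1)\sum_{\ell\ge4}(3K_0\rho)^\ell\le K/T, \tag{S13}$$
with $K$ absolute.

*Choice of $r$.* For each pair $(U,U')$, put $y=|ab|/p\in[0,1]$ and $r=\rho(1-y/5)$. Applying (S11) to both likelihood ratios costs $2\zeta^2+4Tp(\rho-r)^2$ in the exponent. Moreover,
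$$4Tp(\rho-r)^2+Tr^2|ab|\le\theta p\Big(y-\frac{y^2}5\Big)\le\theta_0\Big(|ab|-\frac{a^2b^2}{5p}\Big),$$
where $\theta_0=\max(\theta,1/2)$.

Next we separate $a$ from $b$. Consider whether or not the smaller of $|a|,|b|$ is at most half the larger. In both cases,
$$\frac{(|a|-|b|)^2}2+\frac{a^2b^2}{5p}\ge\frac{\max(|a|,|b|)^4}{20\max(n,k)^2}.$$
Hence, for some $s=s(\gamma)\in(0,1]$ and all large $n$,
$$\theta_0\Big(|ab|-\frac{a^2b^2}{5p}\Big)\le\frac{\theta_0}2(a^2+b^2)-s\Big(\frac{a^4}{k^2}+\frac{b^4}{n^2}\Big).$$

Choose $T_0(\gamma)$ so that the right side of (S13) is at most $s$. Put $\delta=(1-\theta_0)/4$. Apply Lemma 4 to $(A,A')$ and to $(B,B')$, with $\vartheta=(1+\theta_0)/2$. This gives
$$\mathbb E_{U,U'}\Big[e^{\delta(a^2+b^2)}\,\mathbb E_{\mathbb Q}\big(L_{U,\rho}L_{U',\rho}\mathbf 1_{\Omega_U\cap\Omega_{U'}}\big)\Big]\le Ke^{2\zeta^2}. \tag{S14}$$

### S3.3 Completion of the proof

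*Contiguity.* For any event $F$ determined by the data, (S14) and Cauchy–Schwarz give
$$\mathbb P(F)\le Ke^{-c\zeta^2}+Ke^{\zeta^2}\mathbb Q(F)^{1/2}.$$
If $\mathbb Q(F)\to0$, let $n\to\infty$ and then $\zeta\to\infty$ to obtain $\mathbb P(F)\to0$.

*Posterior overlaps.* Let $L=\mathbb E_UL_{U,\rho}$, and now draw $(A',B')$ from the posterior. The joint density of the data and the two parameter pairs is $L_{U,\rho}L_{U',\rho}/L$. Also $\mathbb P(L\le e^{-\zeta^2})\le e^{-\zeta^2}$. By (S14),
$$\mathbb P(a^2+b^2\ge u)\le e^{-\zeta^2}+Ke^{-c\zeta^2}+Ke^{3\zeta^2-\delta u}.$$
Only $u\le n^2+k^2$ matters. Taking $\zeta^2$ to be a sufficiently small multiple of $u$ yields
$$\mathbb P(a^2+b^2\ge u)\le Ke^{-cu}. \tag{S15}$$
The Bayes risk for $U$ equals $p-\mathbb E\langle U,U'\rangle=p-\mathbb E(ab)\ge p-K$. This proves (b).

*Arbitrary estimators.* Let $O$ be one of $A,B,U$, let $\widehat O$ be an estimator of it, and put $F=\{\cos(\widehat O,O)\ge\epsilon\}$. Condition on the data and on both posterior draws lying in $F$. The mean of $\cos(O,O')$ is then the squared norm of the conditional mean of $O/\|O\|_F$, which is at least $\epsilon^2$. So $\cos(O,O')\ge\epsilon^2/2$ with conditional probability at least $\epsilon^2/2$. This event implies $a^2+b^2\ge c\epsilon^4p$. By Jensen's inequality and (S15),
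$$\mathbb P(F)^2\le K\epsilon^{-2}e^{-c\epsilon^4p}. \tag{S16}$$

*Return to the SIGMAR model.* Let $\mathbb P'$ be the joint law of $(A,B)$ and the SIGMAR data. By Lemma 1, $\mathrm{KL}(\mathbb P'\|\mathbb P)=o(p)$. Since $W,C,S$ are deterministic, (S16) covers estimators that use them. The data processing inequality gives
$$\mathbb P'(F)\le\frac{\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2}{\log(1/\mathbb P(F))}\longrightarrow0 .$$
Applying this also to $-\widehat O$ proves (a). ∎

## S4 Proof of Corollary 1

Suppose $\rho^{-2}>T_0$, with $T_0$ an integer. Theorem 2 rules out weak recovery for Haar factors at $T=\lceil\rho^{-2}\rceil-1$, and hence for every shorter sample. Orthogonal factors belong to (G). So both $T_{\rm Haar}$ and $T_\kappa$ are at least $\lceil\rho^{-2}\rceil$.

If $\rho^{-2}$ is not an integer, then $T=\lceil\rho^{-2}\rceil$ has $\theta>1$. Theorem 1 under (O) gives weak recovery with $\widehat U=\widehat B\otimes\widehat A$.

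For the minimax statement, fix $\tau>0$ and take $T=\lceil(1+\tau)\rho^{-2}\rceil$. Then $\theta\in[1+\tau,2+\tau]$, and $T\ge T_1$ once $\rho$ is small. Theorem 1 applies along every sequence of factors in (G) with the same algorithm, and hence uniformly over (G). Thus $\limsup_{\rho\to0}\rho^2T_\kappa(\rho)\le1+\tau$. Letting $\tau\to0$ finishes the proof. ∎
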